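# Lower Bounds at Every Large Query Budget: A Threshold for Optimal Rates in Interactive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a learner may ask an expert $n$ arbitrary yes/no questions about an unknown concept. Hanneke, Karbasi, Moran and Velegkas showed that the optimal universal rate in the realizable case is arbitrarily fast, exponential, or arbitrarily slow. Their exponential lower bound holds at every large budget $n$, but their arbitrarily slow lower bound holds only at infinitely many. We ask which rates can be optimal when lower bounds must hold at every large budget.

We answer this for all *regular* rates $R(n)=2^{-n^{\alpha(n)}}$. Essentially, these are the rates for which $\alpha$ is bounded away from $1$ and $\log\log(1/R(n))$ is concave in $\log n$. Such a rate is optimal for some measurable class if and only if, for every $\varepsilon>0$, we have $\alpha(n)\ge(\log\log n)^{-\varepsilon}$ for arbitrarily large $n$. Thus every stretched exponential occurs, and no polynomial or logarithmic rate does. The examples are built from list-recoverable codes. The impossibility follows from a gap theorem valid for all measurable classes.

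## 1 Introduction

An interactive learner sees unlabeled data and asks an expert binary questions of its own choosing. Its learning curve is its expected error on a fixed distribution, as a function of the number of questions. Hanneke, Karbasi, Moran and Velegkas [HKMV22] proved a trichotomy for these curves:

- A class with no infinite Littlestone tree is learnable arbitrarily fast.
- A class with an infinite Littlestone tree but no infinite Vapnik–Chervonenkis–Littlestone (VCL) tree has optimal rate $e^{-n}$.
- A class with an infinite VCL tree requires arbitrarily slow rates.

The two coding arguments behind their lower bounds differ in strength. The proof of their Theorem 8 gives a distribution on which the error is at least $e^{-cn}$ for *all* large $n$. The proof of their Theorem 11 gives arbitrarily slow decay only along a sparse sequence of budgets, and between those budgets the learner may do very well. This raises the following question.

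> *Which rates can be the best lower bound that holds at every large budget?*

### 1.1 Learning Setting

Let $\mathcal X$ be a Polish space. A class $\mathbb H\subseteq\{0,1\}^{\mathcal X}$ is *measurable* if $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$. For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\mathrm{er}(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$. Logarithms are base $2$.

As in [HKMV22], a possibly randomized learner receives a budget $n$ and an i.i.d. stream from the marginal $P_{\mathcal X}$. It asks at most $n$ binary questions about a target of error zero and outputs a classifier $\hat h_n$. Our lower bounds hold even if the learner knows $P_{\mathcal X}$. Our algorithms do not know it. They read a number of points bounded in terms of $n$, and their questions depend only on the labels of those points.

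**Definition 1.** A class $\mathbb H$ has *optimal persistent rate* $R$ if both of the following hold.

- **(L)** For every learner there are a realizable $P$ and $C,c>0$ such that $\mathbb E[\mathrm{er}(\hat h_n)]\ge CR(cn)$ for all large $n$.
- **(U)** For some learner and every realizable $P$, there are $C,c>0$ such that $\mathbb E[\mathrm{er}(\hat h_n)]\le CR(cn)$ for infinitely many $n$.

This is the usual definition of an optimal universal rate with "all" and "infinitely many" exchanged. Condition (U) says that (L) cannot be improved.

**Definition 2.** A rate $R(x)=2^{-\psi(x)}$, $x\ge1$, is *regular* if $\varphi(u)=\log\psi(2^u)$ is concave, increasing and unbounded on $[0,\infty)$, and $0\le\varphi(u)\le\alpha_0u$ for some $\alpha_0<1$. Its *exponent* is $\alpha(x)=\log\psi(x)/\log x$.

Changing a rate on a bounded interval does not affect Definition 1. After such a change, all the rates in the table below are regular.

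### 1.2 Main Results

**Theorem 1.** *A regular rate is the optimal persistent rate of some measurable class if and only if*

$$\text{for every }\varepsilon>0,\qquad \alpha(x)\ge(\log\log x)^{-\varepsilon}\quad\text{for arbitrarily large }x.\tag{$\star$}$$

| Rate | Optimal persistent rate of some class? |
|---|---|
| $2^{-n^{\alpha}}$, $0<\alpha<1$ | yes |
| $2^{-n^{1/\log\log\log n}}$ | yes |
| $2^{-n^{1/(\log\log n)^{\varepsilon}}}$, $\varepsilon>0$ | no |
| $n^{-a}$ and $(\log n)^{-a}$, $a>0$ | no |

We prove each direction in a stronger form.

**Theorem 2.** *Let $R$ be regular and satisfy $(\star)$. There is a measurable class on a countable domain with the following properties.*

1. *Every learner has a realizable $P$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge R(16n)$ for all large $n$. The marginal of $P$ does not depend on the learner.*
2. *Some learner has, for every realizable $P$, $\mathbb E[\mathrm{er}(\hat h_n)]\le5R(n/7)$ for infinitely many $n$.*

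By part 1 and the trichotomy, these classes have infinite VCL trees. Part 2 therefore shows that Theorem 11 of [HKMV22] cannot be extended to all large budgets. It can fail there even at the rate $2^{-n^{0.99}}$.

**Theorem 3.** *Let $R$ be regular and violate $(\star)$. For every measurable class, exactly one of the following holds.*

- **(i)** *Some learner has, for every realizable $P$ and every $K\ge1$, $\mathbb E[\mathrm{er}(\hat h_n)]\le R(Kn)^K$ for infinitely many $n$.*
- **(ii)** *Every learner has a realizable $P$ such that, for every $K\ge1$, $\mathbb E[\mathrm{er}(\hat h_n)]\ge R(n/K)^{1/K}$ for all large $n$.*

Alternative (i) contradicts (L), and alternative (ii) contradicts (U). Hence Theorems 2 and 3 imply Theorem 1.

For example, take $R(n)=1/n$. If every learner can be forced to have error at least $n^{-1000}$ at all large budgets, then every learner can be forced to have error $n^{-o(1)}$.

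### 1.3 Technical Overview

Think of the target as a sequence of bits. The label of one point carries bit $N$, and the location of that point depends on earlier bits. If there are $2^{\psi(N)}$ possible locations, spreading the marginal over them forces error about $R(n)$.

The obvious choice of location is the first $\psi(N)$ bits. This class does not have optimal persistent rate $R$, because an adversary can freeze most of the bits and obtain a harder problem (Remark 1). We instead use, as most of the location, a hash of a slightly longer prefix. A marginal that concentrates on too few locations then reveals this longer prefix, up to a short list.

Both proofs work along the scales $a_j$ defined by $\psi(a_{j+1})=a_j$. In the construction, the hash gives the learner a small gain at each scale. In the gap theorem, converting a game strategy into a learner causes a small loss at each scale. Both are governed by the ratios $\log a_j/\log a_{j+s}$ for fixed $s$. These ratios are summable for some $s$ exactly when $(\star)$ fails.

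### 1.4 Related Work

**Universal rates.** The framework is due to Bousquet, Hanneke, Moran, van Handel and Yehudayoff [BHM+21], following the strong minimax bounds of Antos and Lugosi [AL98]. It was refined in [BHM+23] and extended to binary queries and label queries in [HKMV22, HKMV24]. These works define lower bounds along infinitely many $n$. For passive learning of all measurable functions, arbitrarily slow lower bounds at every $n$ are classical [DGL96, Theorem 7.2].

**Techniques.** The view of binary questions as a lossy code goes back to Kulkarni, Mitter and Tsitsiklis [KMT93]. Our Lemma 2 adapts the coding argument of [HKMV22]. Lemma 4 is a form of the standard fact that random codes are list-recoverable; see [GI01, GUV09] for this notion.

Obtaining forbidden label patterns from a Gale–Stewart game is an idea of [BHM+21]. Our game delays their VCL game by one round, in the spirit of online learning with delayed feedback [JGS13] and of universal transductive online learning [HW26]. Generating candidates without labels and then selecting one resembles the probabilistic representations of [BNS13].

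## 2 Preliminaries

### 2.1 Queries as codes

**Lemma 1.** *Given at most $2^n$ classifiers and $\gamma>0$, a learner can use $n$ queries to select one whose expected error exceeds the smallest of their errors by at most $\gamma$.*

*Proof.* Draw a fresh sample. Ask for the $n$ bits of the index of the first classifier with the fewest mistakes on it. By Hoeffding's inequality and a union bound, a sample size depending only on $n$ and $\gamma$ suffices. ∎

An *infinite Littlestone tree* assigns a point $x_N(y)$ to each $N\ge1$ and $y\in\{0,1\}^{\mathbb N}$. This point depends only on $y_1,\dots,y_{N-1}$. For all $y$ and $J$, some $h\in\mathbb H$ must satisfy $h(x_N(y))=y_N$ for all $N\le J$. In particular, the points along any one path are distinct.

**Lemma 2.** *Fix such a tree and a distribution $\mu$ on its points. Suppose that for each $n\ge1$ there are a finite set $I_n\subset\mathbb N$ with $|I_n|\ge16n$ and a number $\rho_n$ such that*

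$$\mu(\{x_N(y)\})\ge\rho_n/|I_n|\qquad\text{for all }y\text{ and all }N\in I_n .$$

*Then every learner has a realizable $P$ with marginal $\mu$ such that $\mathbb E[\mathrm{er}(\hat h_n)]\ge\rho_n/8$ for all $n$.*

*Proof.* For each $y$, take concepts realizing longer and longer parts of its path. A subsequence converges pointwise on the countable set of points of the tree. Labeling by the limit gives a realizable $P_y$ with marginal $\mu$, under which $x_N(y)$ has label $y_N$.

Let $\omega$ denote the unlabeled data and the learner's randomness. Its law does not depend on $y$. Given $\omega$, the learner has at most $2^n$ possible outputs at budget $n$, one for each string of answers. Let $f_n(y)$ be the probability over $\omega$ that one of them errs on at most a quarter of the points $x_N(y)$, $N\in I_n$.

Choose $y$ uniformly. For a fixed classifier $h$, the indicators of $h(x_N(y))\ne y_N$ are independent fair bits. Hoeffding's inequality gives

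$$\mathbb E[f_n(y)]\le2^ne^{-|I_n|/8}\le(2/e^2)^n.$$

Since $2\sum_{n\ge1}(2/e^2)^n<1$, Markov's inequality gives a $y$ with $f_n(y)<1/2$ for all $n$. Under $P_y$, the error at budget $n$ is at least $\rho_n/4$ with probability at least $1/2$. ∎

### 2.2 The scales of a rate

Fix a regular rate. The function $\psi$ is an increasing bijection of $[1,\infty)$. Concavity and $\varphi(0)=0$ imply that $\alpha$ is nonincreasing and that

$$\psi(x^\lambda)\ge\psi(x)^\lambda\ \ (0\le\lambda\le1),\qquad \psi(x^\lambda)\le\psi(x)^\lambda\ \ (\lambda\ge1),\qquad \psi(cx)\le c\,\psi(x)\ \ (c\ge1).\tag{1}$$

Define $a_0=2$ and $\psi(a_{j+1})=a_j$. Put

$$u_j=\log a_j,\qquad \beta_j=\frac{u_{j+1}}{u_j}=\frac1{\alpha(a_{j+1})},\qquad b_j=a_j^{1-1/j}\quad(j\ge1).$$

The $\beta_j$ are nondecreasing and at least $1/\alpha_0$. In particular, $u_j\ge\alpha_0^{-j}$.

**Lemma 3.**

- **(a)** *For large $j$, $\psi(b_{j+1})\ge2b_j\log b_j$.*
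- **(b)** *For large $j$, $\psi(2a_{j+1})\ge a_j\,2^{(1-\alpha_0)/\beta_{j+1}}$.*
- **(c)** *If $(\star)$ holds, then for every $\varepsilon>0$ infinitely many $J$ satisfy $\beta_J\le J^\varepsilon$.*
- **(d)** *If $(\star)$ fails, then for some $\varepsilon>0$ all large $j$ satisfy $\beta_j\ge j^\varepsilon$.*

*Proof.* (a) By (1), $\psi(b_{j+1})\ge b_j\,a_j^{1/(j(j+1))}$. The last factor eventually exceeds $2u_j$, because $j=O(\log u_j)$.

(b) The chord of $\varphi$ over $[u_{j+1},u_{j+2}]$ has slope

$$\frac{u_{j+1}-u_j}{u_{j+2}-u_{j+1}}\ge\frac{1-\alpha_0}{\beta_{j+1}}.$$

For large $j$ this interval contains $u_{j+1}+1$, and $\varphi$ lies above the chord there.

(c) Let $\varepsilon<1$. Take a large $x$ with $B:=1/\alpha(x)\le(\log\log x)^\varepsilon$, and let $a_{J+1}\le x<a_{J+2}$. Then $\beta_J\le B$ and

$$\log x=B\log\psi(x)\le Bu_{J+1}\le B^{J+2}.$$

Hence $B\le((J+2)B)^\varepsilon$, so $\beta_J\le(J+2)^{\varepsilon/(1-\varepsilon)}$. Since $\varepsilon$ is arbitrary, the claim follows.

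(d) For some $\varepsilon'>0$ and all large $j$, we have $\beta_j\ge(\log u_{j+1})^{\varepsilon'}=\Omega(j^{\varepsilon'})$. ∎

## 3 Stretched-Exponential and Nearby Rates Are Optimal

This section proves Theorem 2. We define the class, prove the lower bound, and then give a learner that matches it infinitely often. Throughout, $R$ is regular and satisfies $(\star)$.

### 3.1 The class

Let $E(\tau)=\tau^{1/\sqrt{\log\log\tau}}$. For each integer $N\ge N_*$, write $\tau=\psi(N)$ and set

$$p_N=\Big\lceil\frac{\tau}{\log\tau}\Big\rceil,\qquad w_N=\Big\lfloor\tau-\frac{3\tau}{\log\tau}\Big\rfloor,\qquad L_N=\text{the least power of two that is at least }\tau E(\tau).$$

Take $N_*$ so large that $E$ is increasing on $[\psi(N_*),\infty)$, the three sequences are positive and nondecreasing, and

$$p_N+w_N\le\psi(N)\le L_N<N.$$

For $N<N_*$, set $p_N=w_N=L_N=0$.

The domain consists of all triples $(N,c,v)$ with $N\ge1$, $c\in\{0,1\}^{p_N}$ and $v\in\{0,1\}^{w_N}$. We call $N$ the *level* of the point. Given hash functions $H_N:\{0,1\}^{L_N}\to\{0,1\}^{w_N}$, define

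$$x_N(y)=\big(N,\ y_{\le p_N},\ H_N(y_{\le L_N})\big).$$

Let $h_y$ take the value $y_N$ at $x_N(y)$ for every $N$, and the value $0$ elsewhere. The class is

$$\mathbb H=\{h_y:y\in\{0,1\}^{\mathbb N}\}.$$

It is measurable, and the points $x_N(y)$ form an infinite Littlestone tree. For a finite string $z$, we write $h_z$ for $h_{z00\cdots}$.

It remains to choose the hash functions. For $L\ge1$, let $\mathcal X_L$ be the set of points whose level satisfies $L_N=L$ and $N\le2^L$. Then $|\mathcal X_L|\le4^L$. For nonempty $U\subseteq\mathcal X_L$, put

$$W(U)=\sum_{(N,c,v)\in U}2^{-w_N}.$$

Call $z\in\{0,1\}^L$ *heavy for $U$* if $W(U)^r\le4^{-L}$, where $r$ is the number of levels $N$ with $L_N=L$ and $x_N(z)\in U$.

**Lemma 4.** *The hash functions can be chosen so that, for every $L$ and every nonempty $U\subseteq\mathcal X_L$, fewer than $4|U|$ strings are heavy for $U$.*

*Proof.* Choose all hash values independently and uniformly. Fix $U$ of size $m$. If $W(U)\ge1$, no string is heavy.

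Otherwise, let $r_0$ be the least integer with $W(U)^{r_0}\le4^{-L}$. For fixed $z$, the events $x_N(z)\in U$ are independent, and their probabilities sum to at most $W(U)$. So $z$ is heavy with probability at most $W(U)^{r_0}\le4^{-L}$.

Different strings are heavy independently. Therefore at least $4m$ are heavy with probability at most $(2^L4^{-L})^{4m}=4^{-2Lm}$. There are at most $4^{Lm}$ sets $U$ of size $m$, and $\sum_{L,m\ge1}4^{-Lm}<1$. ∎

We fix such hash functions from now on.

### 3.2 The lower bound

*Proof of Theorem 2, part 1.* Define $\mu$ as follows. Choose $i\ge1$ with probability $1/(i(i+1))$. Then choose a uniform level in $\{N:\psi(N)\le i\}$ and a uniform point of that level.

For budget $n$, let $i=\lceil\psi(16n)\rceil$ and $I_n=\{N:\psi(N)\le i\}$. Then $|I_n|\ge16n$. For large $n$, every $N\in I_n$ has $p_N+w_N\le i-2i/\log i+1$. Lemma 2 gives, for all large $n$,

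$$\mathbb E[\mathrm{er}(\hat h_n)]\ge\frac{2^{-i+2i/\log i-1}}{8i(i+1)}\ge2^{-(i-1)}\ge R(16n).\qquad∎$$

### 3.3 The matching learner

Let $\delta=\min\{1,1/\alpha_0-1\}$ and $e_j=\lfloor a_j^\delta\rfloor$. Then $e_j\le a_j$ and $e_ja_j\le a_{j+1}$. For large $j$, the learner runs the following stage at budget $n_j=\lceil6a_{j+1}\rceil$. At other budgets it repeats the last stage it can afford, and it outputs $0$ if there is none.

> **Stage $j$.** Write $t=a_j$ and $T=a_{j+1}$.
>
> 1. Draw unlabeled samples $U$ of size $m=\lfloor T^32^T\rfloor$ and $V$ of size $\lceil4^t\rceil$. Let $U_L$ be the set of points of $U$ that lie in $\mathcal X_L$ and have level at least $2a_{j+2}$.
> 2. Form a list containing:
>    - all strings of length $\lceil2T\rceil$;
>    - the string $c$ of every point $(N,c,v)$ in $U$;
>    - all strings that are heavy for some nonempty $U_L$.
> 3. The candidates are the classifiers $\max\{h_z,\mathbb 1_B\}$, where $z$ is in the list and $B$ is a set of at most $e_j$ points of $V$.
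> 4. Select a candidate by Lemma 1 with $\gamma=2^{-t}$.

By Lemma 4, the list has at most $2^{2T+1}+5m\le2^{3T}$ entries. There are at most $2^{3te_j}\le2^{3T}$ sets $B$. Thus $n_j$ queries suffice.

*Proof of Theorem 2, part 2.* Fix a realizable $P$. The map $y\mapsto\mathrm{er}(h_y)$ is continuous on a compact space, so $\mathrm{er}(h_y)=0$ for some $y$. Let

$$q_N=y_N\,P_{\mathcal X}(\{x_N(y)\})$$

be the mass of the positive point of level $N$, or $0$ if there is none. Define two depths:

- $M_j$ is the least $\ell\ge0$ with $\sum_{N>\ell}q_N\le2^{-a_j}$.
- $N_j$ is the least $\ell\ge0$ such that deleting at most $e_j$ terms from $\sum_{N>\ell}q_N$ leaves at most $2\cdot2^{-a_j}$.

Clearly $N_j\le M_j$. Call stage $j$ *good* if, with probability at least $1-2^{-a_j}$, its list contains a prefix of $y$ of length at least $N_j$.

Suppose the list contains such a prefix $z$. Let $B^*$ be the set of positive points deleted in the definition of $N_j$. The candidate given by $z$ and $B^*\cap V$ has error at most $2\cdot2^{-t}+P_{\mathcal X}(B^*\setminus V)$. Since $q(1-q)^{|V|}\le1/|V|$ for $q\in[0,1]$, the last term has expectation at most $e_j4^{-t}\le2^{-t}$. Adding the failure probability and the selection error, a good stage satisfies

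$$\mathbb E[\mathrm{er}(\hat h_{n_j})]\le5\cdot2^{-a_j}=5R(a_{j+1})\le5R(n_j/7).$$

It remains to show that infinitely many stages are good. Suppose that no large stage is good. The first part of the list then gives, for all large $j$,

$$N_j>2a_{j+1}.\tag{2}$$

**Step 1: the depths exceed the scales by a bounded shift.** The positive points of level at least $M_{j+1}$ have total mass more than $2^{-T}$. So $U$ contains one with probability at least $1-2^{-t}$. Its string $c$ is a prefix of $y$ of length at least $p_{M_{j+1}}$.

Since stage $j$ is not good, $p_{M_{j+1}}<N_j\le M_j$. For large $j$, this implies

$$\psi(M_{j+1})\le2M_j\log M_j .$$

Fix a large $j_1$ and choose $s\ge1$ with $M_{j_1}\le b_{j_1+s}$. Lemma 3(a) and induction give

$$N_j\le M_j\le b_{j+s}\le a_{j+s}\qquad(j\ge j_1).\tag{3}$$

By Lemma 3(c), we can take an arbitrarily large $J$ with $\beta_J\le J^{1/(4s)}$. In the next two steps, $J/2\le j\le J-s-1$. All estimates are uniform in this range as $J\to\infty$.

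**Step 2: the hashes reveal a longer prefix.** We claim that

$$L_{N_{j+1}}<N_j.\tag{4}$$

Put $A=a_{j+1+s}$. We have $\log A\le J^{1/4}\log T$ and $\log T\ge\alpha_0^{-J/2}$. Consequently $\log A=T^{o(1)}$ and

$$\log E(A)=\frac{\log A}{\sqrt{\log\log A}}=O(J^{-1/4})\log T.$$

For large $J$ it follows that

$$\log A\le T\qquad\text{and}\qquad e_{j+1}\ge4E(A)\log^2A.\tag{5}$$

By the definitions of the two depths, the positive points with levels in $[N_{j+1},M_{j+1}]$ retain mass more than $2^{-T}$ after any $e_{j+1}$ or fewer of them are deleted. Split $U$ into $e_{j+1}\le T$ segments, each of length at least $2T2^T$. From each segment in turn, pick such a point not picked before. Each attempt fails with conditional probability at most $e^{-2T}$. So, with probability at least $1-2^{-t}$, the sample $U$ contains $e_{j+1}$ distinct such points.

Assume this happens. By (3), these points have levels at most $A$. Their values $L_N$ are therefore powers of two in $[2,A]$. By (5), at least $4E(A)\log A$ of the points share one value $L$, and $L_{N_{j+1}}\le L\le A$. These points lie in $U_L$, because their levels exceed $2a_{j+2}$ by (2) and satisfy $\log N\le T\le\psi(N)\le L$.

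We now bound $W(U_L)$. Let $N$ be the level of any point of $U_L$, and put $\tau=\psi(N)$. Lemma 3(b) gives $\tau\ge T\,2^{(1-\alpha_0)/\beta_J}$, so $T\le(1-1/J)\tau$ for large $J$. Since $\log\tau\ge\alpha_0^{-J/2}$,

$$w_N-\log m\ \ge\ \frac\tau J-\frac{3\tau}{\log\tau}-3\log\tau-1\ \ge\ \frac{\tau}{\log\tau}\ \ge\ \frac{L}{2E(L)\log L}.$$

The last inequality uses $\tau\le L\le2\tau E(\tau)$. Hence

$$W(U_L)\le2^{-L/(2E(L)\log L)}.$$

At least $4E(L)\log L$ of the points $x_N(y)$ lie in $U_L$, so $y_{\le L}$ is heavy for $U_L$. Thus, with probability at least $1-2^{-t}$, the list contains a prefix of $y$ of length at least $L_{N_{j+1}}$. Since stage $j$ is not good, (4) follows.

**Step 3: the gains accumulate.** We have $\psi(N_{j+1})\le a_J$ and $\log\log a_J\le J\log J$. With $\eta=(J\log J)^{-1/2}$, inequality (4) gives

$$\log N_j\ge(1+\eta)\log\psi(N_{j+1}).$$

Let $\lambda_i=(\log N_i)/u_{i+s}$. By (2) and (3),

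$$J^{-1/4}\le\lambda_i\le1\qquad(J/2\le i\le J-s).$$

By (1), $\log\psi(N_{j+1})\ge\lambda_{j+1}u_{j+s}$. Therefore $\lambda_j\ge(1+\eta)\lambda_{j+1}$. This holds for at least $J/3$ consecutive indices, so $(1+\eta)^{J/3}\le J^{1/4}$. That is false for large $J$. ∎

## 4 Slower Rates Are Never Optimal

This section proves Theorem 3. We introduce an auxiliary tree whose presence gives alternative (ii). We then turn its absence into a learner, and show that the loss in this conversion is negligible when $(\star)$ fails.

### 4.1 The staggered game

**Definition 3.** Let $k_1\le k_2\le\cdots$ be positive integers. A *staggered tree of sizes $(k_j)$* assigns a tuple $S_j(y)\in\mathcal X^{k_j}$ to each $j$ and each $y\in\prod_i\{0,1\}^{k_i}$. This tuple depends only on $y_1,\dots,y_{j-2}$. For all $y$ and $J$, some $h\in\mathbb H$ must label $S_j(y)$ by $y_j$ for every $j\le J$.

We can remove initial levels of such a tree by fixing their labels to zero. We can decrease its sizes by fixing the labels of the surplus points to zero. Hence, if there is no tree of sizes $(k_j)_{j\ge1}$, there is none of sizes $(k_j)_{j\ge s}$ for any $s$.

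Consider the following game, starting at index $s$. The adversary first presents $S_s\in\mathcal X^{k_s}$. In round $i=s,s+1,\dots$:

- The adversary presents $S_{i+1}\in\mathcal X^{k_{i+1}}$.
- The learner chooses $y_i\in\{0,1\}^{k_i}$.
- The learner wins if no concept labels $S_s,\dots,S_i$ by $y_s,\dots,y_i$.

We use the following result [GS53; BHM+21, Theorem B.1]. Suppose the adversary moves in Polish spaces, the learner moves in countable sets, and the learner's winning set is finitely decidable and coanalytic. Then one of the players has a universally measurable winning strategy.

Our winning set is finitely decidable. For measurable $\mathbb H$, it is a countable union of complements of projections of Borel sets along $\Theta$, so it is coanalytic. A winning strategy for the adversary is a staggered tree. Therefore, when there is no tree, the learner has for each $s$ a universally measurable winning strategy

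$$y_i=\sigma_i(S_s,\dots,S_{i+1}).$$

### 4.2 Learning without a staggered tree

**Lemma 5.** *Suppose a measurable class has no staggered tree of sizes $(k_j)$. Let $t_j\ge k_j$ be integers, and put*

$$n_j=448\sum_{i\le j+1}k_it_i.$$

*Then some learner has, for every realizable $P$, $\mathbb E[\mathrm{er}(\hat h_{n_j})]\le2^{-t_j}$ for infinitely many $j$.*

The idea is to build a *blind* procedure that uses no labels but outputs a good classifier with probability $2^{-O(n_j)}$. The learner repeats it and applies Lemma 1. We analyze the blind procedure by comparison with a *guided* process that knows $P$.

*Proof.* Set

$$m_i=2^{16t_i},\qquad d_i=k_i\log(m_i^2)=32k_it_i,\qquad \Delta_j=\sum_{i\le j+1}d_i.$$

Then $n_j=14\Delta_j$. Write $\mu$ for $P_{\mathcal X}$ and for its powers. Fix a starting index $s$ and its strategy $\sigma$. Everything below is built from $\sigma$ by finite operations and integration, and is universally measurable.

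**States.** A state in phase $i\ge s$ consists of finite lists $D_s,\dots,D_i$ of labeled sequences. We define *reachable* tuples and their *plays* recursively over the phases.

- In phase $s$, every $S\in\mathcal X^{k_s}$ is reachable, and $\mathrm{play}(S)=(S)$.
- In phase $i$, a labeled sequence *matches* $S'\in\mathcal X^{k_{i+1}}$ if it has a subsequence whose points form a reachable $k_i$-tuple $S$ and whose labels are $\sigma_i(\mathrm{play}(S),S')$.
- The tuple $S'$ is reachable in phase $i+1$ if some member of $D_i$ matches it. Then $\mathrm{play}(S')=(\mathrm{play}(S),S')$ for the first such $S$.

Within phase $i$, abbreviate $k=k_i$, $m=m_i$ and $d=d_i$. Let $A$ be the set of tuples $S'$ matched by no member of $D_i$, and let $\nu=\mu(\cdot\mid A)$.

Call a sequence of points *clean* if all its subsequences of length $k$ are reachable. Let $F(\mathbf x,S')$ be the set of labelings of $\mathbf x$ that do not match $S'$. If $\mathbf x$ is clean, this set omits a pattern on every $k$ coordinates. Sauer's lemma [Sau72] then gives

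$$|F(\mathbf x,S')|\le\sum_{r<k}\binom{m^2}{r}\le2^d\qquad\text{for clean }\mathbf x\text{ of length at most }m^2.\tag{6}$$

**The blind procedure.** Start in phase $s$ with an empty list. At each step, choose one of three moves uniformly. To *draw $S'$* means to sample up to $2^{d_{i+1}+1}$ tuples from $\mu$ and take the first one in $A$. Abort whenever a required choice is impossible.

> - **Advance.** Move to phase $i+1$, with $D_{i+1}$ empty.
> - **Extend.** Draw $S'$, fresh points $x_1,\dots,x_{m^2}$, and a uniform $\ell\in\{1,\dots,m^2\}$. Label $x_{<\ell}$ by a uniform member of $F(x_{<\ell},S')$, and label $x_\ell$ by a fair bit. Append these $\ell$ labeled points to $D_i$ as one sequence.
> - **Output.** Draw $S'$, fresh points $x_1,\dots,x_m$, a uniform $\ell\in\{1,\dots,m\}$, and a uniform $z\in F(x_{<\ell},S')$. Return the classifier whose value at $x$ is the majority $\ell$-th bit among the members of $F((x_{<\ell},x,x_{>\ell}),S')$ that extend $z$. Break ties as $0$.

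If $\mu(A)>2^{-d_{i+1}-1}$, drawing $S'$ succeeds with probability at least $1/2$. Given success, $S'$ has law $\nu$.

**The guided process.** It starts from the same state and advances whenever $\mu(A)\le2^{-d_{i+1}-1}$. Thus, in each phase, the unreachable $k$-tuples have measure at most $2^{-d-1}$. By a union bound, a sample $Z\sim P^{m^2}$ is clean with probability at least $1/2$.

When the process does not advance, define

$$g(Z)=\nu\{S':Z\text{ does not match }S'\},\qquad G=\{Z\text{ is clean and }g(Z)<2^{-d}\}.$$

If $P^{m^2}(G)<1/4$, the process *halts*. Otherwise it draws $Z$ conditioned on $G$ and appends to $D_i$ the shortest prefix $Z'$ with $g(Z')<2^{-d}$.

Each such extension multiplies $\mu(A)$ by less than $2^{-d_i}$. So the number $r_i$ of extensions in phase $i$ satisfies

$$r_id_i\le d_i+d_{i+1}.\tag{7}$$

**The guided process halts almost surely.** A finite sample from a realizable distribution is almost surely consistent with some concept. The process conditions only on events of positive probability, so the same holds for its data at every finite time.

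Suppose it never halts. By (7), it passes through all phases, and each $D_i$ is finite. Every phase has a reachable tuple. Hence there are arbitrarily long plays in which each $S_i$, apart from the last, is a subsequence of a member of $D_i$ and carries the labels chosen by $\sigma_i$.

There are finitely many such subsequences for each $i$. König's lemma therefore gives an infinite play with this property. The learner never wins that play, which is a contradiction.

It follows that for some $j\ge s$, the guided process halts in phase $j$ with probability at least $2^{-j}$. Fix this $j$.

**The blind procedure imitates an extension.** Consider a state in which the guided process extends. Attach their true labels to the points drawn by a blind Extend move, obtaining $Z\sim P^{m^2}$. Suppose $Z\in G$, and let $\ell^*\ge1$ be the length of the guided prefix. The blind procedure appends exactly this prefix if the following choices are made in turn.

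1. It chooses Extend and $\ell=\ell^*$. This has probability $1/(3m^2)\ge2^{-d}/3$.
2. It draws an $S'$ not matched by $Z_{<\ell^*}$. By minimality of $\ell^*$, this has probability at least $2^{-d-1}$.
3. It guesses all $\ell^*$ labels. By (6), this has probability at least $2^{-d-1}$.

Conditioning on $G$ increases probabilities by a factor of at most $4$. Hence the blind transition law dominates $2^{-3d}/48\ge2^{-4d}$ times the guided transition law.

**A halting state gives a good output.** Say that a labeled sequence *passes* $S'$ if it is clean and does not match $S'$. In a halting state, $Z\sim P^{m^2}$ is clean with $g(Z)\ge2^{-d}$ with probability at least $1/4$. So $Z$ passes an independent $S'\sim\nu$ with probability at least $2^{-d-2}$. Therefore a set of tuples $S'$ of $\nu$-measure at least $2^{-d-3}$ satisfies

$$P^{m^2}(Z\text{ passes }S')\ge2^{-d-3}.$$

Fix such an $S'$, and let $q$ be the probability that a sample of size $m$ passes it. Passing is inherited by subsequences. Splitting $Z$ into $m$ segments gives $q^m\ge2^{-d-3}$, so $1-q\le(d+3)/m$.

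Run the Output move with this $S'$ and with $z$ replaced by the true labels of $x_{<\ell}$. The resulting classifier does not depend on $(x_\ell,y_\ell)$, so its expected error is its probability of a mistake on that example. On a passing sample, the true labeling belongs to $F(\mathbf x,S')$. As $\ell$ increases, each mistake at least halves the set of members that extend the true prefix. By (6), at most $d$ values of $\ell$ give a mistake. The expected error is thus at most

$$1-q+d/m\le3d/m.$$

By Markov's inequality and $q\ge3/4$, with probability at least $1/2$ the sample passes and the error is at most $12d/m\le2^{-t_i-2}$. On this event, the blind guess of $z$ is correct with probability at least $2^{-d}$. Altogether, from a halting state the next blind step outputs a classifier of error at most $2^{-t_i-2}$ with probability at least

$$\tfrac13\cdot\tfrac12\cdot2^{-d-3}\cdot\tfrac12\cdot2^{-d}\ge2^{-4d}.$$

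**The learner.** At budget $n_j$, make $2^{14\Delta_j}$ independent blind runs. Each run chooses its starting index uniformly from $\{1,\dots,j\}$. It is aborted if it goes beyond phase $j$ or takes more than $\Delta_j$ steps. Aborted runs return $0$. Select an output by Lemma 1 with $\gamma=2^{-t_j-2}$.

Consider the indices $s\le j$ fixed above. By (7) and $d_i\ge32$, a guided run that halts in phase $j$ takes fewer than $\Delta_j$ steps. Multiplying the domination bounds along such a run, and using (7), a blind run has error at most $2^{-t_j-2}$ with probability at least

$$\frac1j\cdot2^{-j}\cdot3^{-j}\cdot2^{-4\sum_{i\le j}(d_i+d_{i+1})}\cdot2^{-4d_j}\ge2^{-13\Delta_j}.$$

The five factors account for the starting index, the halting phase, the advances, the extensions and the output.

All runs fail with probability at most $\exp(-2^{\Delta_j})\le2^{-t_j-2}$. Hence $\mathbb E[\mathrm{er}(\hat h_{n_j})]\le2^{-t_j}$. Every $s$ yields such a $j\ge s$, so there are infinitely many. ∎

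### 4.3 The gap

*Proof of Theorem 3.* Taking $K=2$ shows that (i) and (ii) are incompatible. We distinguish two cases.

**Case 1: there is a staggered tree of sizes $(\lceil a_j\rceil)$.** Reduce its sizes to $k_j=\lceil b_j\rceil$. Reading each tuple one point at a time gives an infinite Littlestone tree. Define $\mu$ by choosing $j$ with probability $2^{-j}$, then uniform $y_1,\dots,y_{j-2}$, and then a uniform point of $S_j(y)$.

For budget $n$, let $j$ be least with $k_j\ge16n$. Apply Lemma 2, taking $I_n$ to be the positions of the $j$-th tuple. Every learner has a realizable $P$ with

$$\mathbb E[\mathrm{er}(\hat h_n)]\ge2^{-j-3-(k_1+\cdots+k_{j-2})}=2^{-O(b_{j-2})}$$

for all large $n$. Since $n>b_{j-1}/16$, inequality (1) and Lemma 3(a) give

$$\frac{\psi(n/K)}K\ge\frac{\psi(b_{j-1})}{16K^2}\ge\frac{b_{j-2}\log b_{j-2}}{8K^2}.$$

The right side eventually exceeds any constant multiple of $b_{j-2}$. This proves (ii).

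**Case 2: there is no such tree.** Take $\varepsilon$ from Lemma 3(d) and an integer $s\ge4/\varepsilon$. Put

$$k_j=\lceil a_{\max\{j-s,0\}}\rceil,\qquad t_j=\lceil a_j^{1+1/j}\rceil .$$

There is no staggered tree of sizes $(k_j)$, since removing its first $s$ levels would give one of sizes $(\lceil a_j\rceil)$. Lemma 5 therefore gives a learner with expected error at most $2^{-t_j}$ for infinitely many $j$, at budgets $n_j=O(k_{j+1}t_{j+1})$.

By the choice of $s$,

$$\frac{u_{j+1-s}}{u_{j+1}}\le\beta_{j+1-s}^{-s}=O(j^{-4}).$$

Thus, for fixed $K$ and large $j$,

$$\log(Kn_j)\le\Big(1+\frac1{j+1}+\frac1{j^3}\Big)u_{j+1}.$$

Applying (1), we obtain for large $j$

$$\psi(Kn_j)\le a_j^{\,1+1/(j+1)+1/j^3}\le t_j\,a_j^{-1/(2j^2)}\le t_j/K.$$

Hence $2^{-t_j}\le R(Kn_j)^K$, which proves (i). ∎

**Remark 1.** Case 1 applies to every regular rate, and it explains why Section 3 uses hashing. Suppose instead that bit $N$ were located at $(N,y_{\le\lfloor\psi(N)\rfloor})$. For large $j$, keep the first $\lceil a_j\rceil$ levels above $a_j^{1+1/j}$, and freeze all other bits to zero. By (1), the locations in each block do not depend on that block or the one before it. This gives a staggered tree of sizes $(\lceil a_j\rceil)$. So the simpler class satisfies (ii) and does not have optimal persistent rate $R$.

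## 5 Conclusion

Requiring lower bounds at every large budget splits the arbitrarily slow case of the interactive trichotomy into a continuum of optimal rates. Among regular rates, this continuum ends exactly at $(\star)$. Our classification does not cover rates outside Definition 2, including nearly exponential ones such as $2^{-n/\log n}$. We also leave open which optimal persistent rates occur when only label queries are allowed.
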